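# The Price of Regular Abstraction: Predicate Bounds for Sorting by Adjacent Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Lin verify array systems by using indexed predicates to turn arrays into words over a finite alphabet. We ask how many predicates this takes when they are chosen optimally. We give nearly matching bounds for the program that repeatedly swaps an arbitrary adjacent out-of-order pair of $b$-bit integers. A predicate may apply any fixed relation to at most two cells at constant offsets from its index, together with cells near the program's pointer or the ends of the array. For fixed $b$ and $1\le d\le b$, the least number of such predicates for which abstract paths on arrays of length $n$ have $O(n^{d+1})$ steps lies between $b/(d+1)+\log d-3$ and $b/d+\log d+3$. A polynomial bound takes $\log b\pm O(1)$ predicates, and termination takes $(1+o(1))\log b$. Over unbounded integers, no finite set of predicates proves termination, however many cells each one reads. The same holds for the merge sort verified by Hong and Lin once one conjunct of its guard is deleted. All bounds concern the programs as written, without auxiliary variables.

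## 1 Introduction

An array system is unbounded in two ways: its arrays have arbitrary length, and their elements range over a large or infinite domain. Hong and Lin [10] remove the second source of difficulty and keep the first. They evaluate $m$ *indexed predicates*, such as $a[\mathtt i]\le a[\mathtt i+1]$, at every position, so that an array becomes a word over $\{0,1\}^m$. A regular overapproximation of the resulting string rewriting system is then passed to a regular model checker [1, 13]. With at most five predicates per property, they verify safety and liveness properties of sorting programs and ring protocols.

They leave the discovery of predicates to future work, and they identify the size of the alphabet as a bottleneck. Progress on either issue is limited by what the best predicates can achieve. The usual argument against a finite abstraction is that the program has runs longer than the number of abstract states. That argument says nothing about sorting, where runs have quadratic length and the abstract state space is exponential.

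**Contributions.** We determine this limit almost exactly for sorting $b$-bit integers by adjacent swaps. The program makes fewer than $n^2$ steps, but an abstraction may admit longer paths, or infinite ones. Table 1 shows what it costs to exclude them. It concerns *binary* predicates, which apply an arbitrary fixed relation to array cells, at most two of which move with the index $\mathtt i$ (Definition 3.1). Every atom over the program's variables in the logic of [10] is binary.

**Table 1.** Number of binary predicates, for fixed $b\ge2$ and $n\to\infty$.

| All abstract paths are | Necessary | Sufficient |
|---|---|---|
| finite | more than $\log b-\log\log b-3$ | $\lfloor\log b\rfloor+2$ |
| of polynomial length | more than $\log b-1$ | $\lfloor\log b\rfloor+2$ |
| of length $O(n^{d+1})$, where $1\le d\le b$ | $b/(d+1)+\log d-3$ | $b/d+\log d+3$ |

There is thus a threshold near $\log b$ predicates, above which precision improves gradually. If $m-\log b\to\infty$ and $m=o(b)$, the best exponent attainable with $m$ binary predicates is
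$$(1+o(1))\,\frac{b}{m-\log b}.$$
For 64-bit integers, eight predicates give a polynomial bound and five cannot, while the true quadratic bound needs at least 32.

The upper bounds come from explicit rewriting systems with rules of length three. The lower bounds hold for the exact abstraction, so no better approximation procedure or model checker can avoid them. The main one shows that forgotten information can be used to restart the sorting of a large part of the array linearly many times. An eigenvalue argument then determines how deeply these restarts can be nested.

We also draw two consequences for the setting of [10]. Its element theory, Difference Arithmetic, needs at least $(b-1)/3$ predicates to prove termination of our program, which is exponentially more than the optimum. Its merge sort still terminates when the guard $high\ge high_1$ is deleted, but over $\mathbb Z$ no finite set of predicates, binary or not, can then show this.

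## 2 An illustrative example

Suppose the abstraction records only whether each element is smaller than, equal to, or larger than the next. Write $\equiv$ between arrays with the same abstraction. Then
$$0\,3\,1\,2\,0\;\to\;0\,1\,3\,2\,0\;\equiv\;0\,2\,3\,1\,0\;\to\;0\,2\,1\,3\,0\;\equiv\;0\,3\,1\,2\,0,$$
where each arrow is a legal swap. The abstract system has a cycle.

Now view the values as two-bit numbers, and also record the most significant bit in which neighbours differ. The first equivalence disappears, since $0,1$ differ in the low bit and $0,2$ in the high bit. Section 4 shows that all cycles disappear.

Some information is still lost, since $0\,2\,0\equiv0\,3\,0$. Two zeros travelling left through a long sorted block of 2s and 3s can enclose each element in turn and change it. They can leave the block in reverse order, ready for quadratically many further swaps. Linearly many zeros therefore produce a path of cubic length. Section 6 shows that every abstraction with too few predicates has a similar defect.

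## 3 Preliminaries

**Notation.** Logarithms are to base 2. A word over the integers is *descending* if it is non-increasing, and *ascending* if it is non-decreasing. A word *contains* another if the latter is a subsequence of it. A *factor* is a contiguous subsequence.

**The sorting program.** A state is a triple $(n,p,a)$, where $n\ge2$ is a parameter, $1\le p\le n$, and $a[1],\dots,a[n]$ are data values. Cells outside this range hold 0. Every state is initial. There is one guarded command, whose assignments are simultaneous:
$$p<n\ \wedge\ a[p]>a[p+1]\ \ \rhd\ \ a[p]:=a[p+1],\quad a[p+1]:=a[p],\quad p:=*.$$
Here $*$ is a nondeterministic index. We call the program $\mathrm{Sort}_b$ when the values range over $\{0,\dots,2^b-1\}$, and $\mathrm{Sort}_{\mathbb Z}$ when they range over $\mathbb Z$. Each step removes one inversion, so a run has at most $\binom n2$ steps.

**Indexed predicates.** An index term is *sliding* if it is $\mathtt i+c$, and *anchored* if it is $c$, $n+c$ or $p+c$. The integer constant $c$ is its *offset*.

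**Definition 3.1 (Indexed predicate).** An indexed predicate is either a condition on $\mathtt i,p,n$ alone, or a *data predicate* $R(a[t_1],\dots,a[t_j])$. Here $R$ is any fixed relation on values, and each $t_h$ is sliding or anchored. The *arity* of a predicate is the number of distinct sliding terms at which it reads the array. It is *binary* if its arity is at most two.

**Abstractions.** A set $\mathcal P$ of $m$ predicates defines $\alpha(n,p,a)=(n,p,w)$. The word $w$ has length $n$, and its $i$-th letter lists the truth values of the predicates at $\mathtt i=i$. The *exact abstraction* consists of the pairs $(\alpha(s),\alpha(s'))$ for all program steps $s\to s'$. A *regular abstraction* is a superset of this relation that is recognized by a synchronous finite automaton, with numbers written in unary [10].

Let $T_{\mathcal P}(n)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of paths with parameter $n$ in the exact abstraction. Lower bounds on $T_{\mathcal P}$ apply to every regular abstraction. They also apply when out-of-range cells are unconstrained, as in [10], since this only adds transitions. We assume $m\ge1$, because the abstraction without predicates has a self-loop for every $n$.

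## 4 Abstraction by leading differences

Fix $1\le d\le b$ and let $\beta=2^{\lceil b/d\rceil}$. Identify each value with its vector of $d$ digits in base $\beta$, most significant first. For $x,y\in\mathbb Z^d$, define
$$\lambda(x,y)=\begin{cases}0&\text{if }x=y,\\ (\ell,\ y_\ell-x_\ell)&\text{if $\ell$ is the first coordinate in which $x$ and $y$ differ.}\end{cases}$$
We call $\ell$ the *level* of the letter. On digit vectors, $\lambda$ takes values in an alphabet $\Gamma$ of $1+2d(\beta-1)$ letters. Encode these letters in binary, and take as predicates the bits of $\lambda(a[\mathtt i],a[\mathtt i+1])$. These predicates are binary. They are definable in the quantifier-free theory of bitvectors, which is decidable and hence admissible in [10].

For all values $x_0,x_1,x_2,x_3$ with $x_1>x_2$, introduce the rule
$$\lambda(x_0,x_1)\,\lambda(x_1,x_2)\,\lambda(x_2,x_3)\ \longrightarrow\ \lambda(x_0,x_2)\,\lambda(x_2,x_1)\,\lambda(x_1,x_3).$$
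Relate $(n,p,w)$ to $(n,p',w')$ if $1\le p<n$, $1\le p'\le n$, $w\in\Gamma^n$, and $w'$ results from applying a rule at positions $p-1,p,p+1$. When $p=1$, omit the first letter on both sides of the rule. This relation is regular and includes the exact abstraction.

**Theorem 4.1.** *For $1\le d\le b$, this regular abstraction of $\mathrm{Sort}_b$ uses $\lceil\log(1+2d(\beta-1))\rceil$ binary predicates, and its paths with parameter $n$ have fewer than $n^{d+1}$ steps. The number of predicates is at most $b/d+\log d+3$, and it is $\lfloor\log b\rfloor+2$ when $d=b$.*

*Proof.* The counts follow from $|\Gamma|\le2d\beta$, and from $|\Gamma|=2b+1$ when $d=b$.

For an array $a$ of vectors in $\mathbb Z^d$, let $V_\ell$ count the pairs $1\le i<j\le n$ such that

- all of $a[i],\dots,a[j]$ agree in the coordinates before $\ell$, and
- $a[i]_\ell>a[j]_\ell$.

This number depends only on the word $w$ given by $w[i]=\lambda(a[i],a[i+1])$. Indeed, the first condition says that none of $w[i],\dots,w[j-1]$ has level less than $\ell$. When it holds, $a[j]_\ell-a[i]_\ell$ is the sum of the differences recorded by the letters of level $\ell$ among them. We can therefore define
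$$\Phi(w)=\sum_{\ell=1}^d n^{d-\ell}V_\ell .$$
Each pair is counted in at most one $V_\ell$, so $0\le\Phi<n^{d+1}$.

Consider a transition from $w$ to $w'$. Extend the values witnessing its rule to an array $a$ over $\mathbb Z^d$ with word $w$. This is possible because any letter can be realized next to any vector by changing at most one coordinate. Swapping $a[p]$ and $a[p+1]$ gives an array with word $w'$. Let $\ell$ be the first coordinate in which these two entries differ.

The coordinates before $\ell$ do not change anywhere, so $V_h$ is unchanged for $h<\ell$. The maximal segments that agree in those coordinates are also unchanged, and one of them includes $p$ and $p+1$. Since $V_\ell$ counts the inversions of coordinate $\ell$ within these segments, it drops by exactly one.

For $h>\ell$, no pair with $i\le p<j$ is counted in $V_h$, and pairs with $j<p$ or $i>p+1$ are unaffected. Only the $n-2$ pairs with $j=p$ or $i=p+1$ remain. Hence $\Phi$ drops by at least $n^{d-\ell}-(n-2)n^{d-\ell-1}\ge1$ if $\ell<d$, and by one if $\ell=d$. ∎

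## 5 Lower bounds for termination

We first reduce arbitrary predicates to labellings of adjacent pairs. The reduction is used in both lower bounds.

### 5.1 From Predicates to Labellings

A *labelling* is a function $\chi$ that assigns a label to each ordered pair of values. For a word $u=x_0\cdots x_k$, its *label word* is $\chi(u)=\chi(x_0,x_1)\cdots\chi(x_{k-1},x_k)$. Write $u\equiv v$ if $u$ and $v$ have the same first letter, the same last letter and the same label word. A set $X$ of values is *flat* if $\chi(x,x)$ is the same for all $x\in X$.

**Definition 5.1 (Derivation).** A derivation over $X$ is a finite or infinite sequence of words over $X$, each obtained from the previous one by one of two moves:

- a *swap* replaces a factor $yx$ with $y>x$ by $xy$;
- a *jump* replaces a factor $u$ by some $v\equiv u$.

Its *cost* is its number of swaps.

A jump preserves the label word and the end letters of the whole word.

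Let $\mathcal P$ consist of $m$ predicates for $\mathrm{Sort}_b$ of arity at most $\kappa$, where $\kappa\ge2$. A *context* is a pair $\tau=(\tau_1,\tau_2)$ of values with $\tau_1>\tau_2$. It prescribes the results of the anchored reads: $a[p+c]$ is $\tau_1$ for $c\le0$ and $\tau_2$ for $c\ge1$, while $a[c]$ and $a[n+c]$ are 0.

Define $\chi_\tau(x,y)$ as a list with one bit for each data predicate and each $j\in\{1,\dots,\kappa-1\}$. The bit is the truth value of the predicate when its anchored reads follow $\tau$, its $j$ leftmost sliding reads return $x$, and its other sliding reads return $y$. If it has fewer than $j$ sliding reads, all of them return $x$. Since $\chi_\tau(x,x)$ takes at most $2^m$ values,
$$\chi_\tau\text{ has at most }2^{(\kappa-1)m}\text{ labels and a flat set of size at least }2^{b-m}.\tag{1}$$

A predicate can compare every cell with $a[p]$, so the jumps that it fails to notice depend on where the pointer is. We deal with this by running one derivation per context and letting each derivation hold the pointer while another one jumps.

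**Lemma 5.2 (Transfer).** *There is a constant $c_0$, depending only on $b$ and $\mathcal P$, with the following property. Let $1\le L\le\infty$. Suppose that for each context $\tau$, the labelling $\chi_\tau$ has a derivation of cost at least $L$ over a flat set, on words of length at most $s$. Then for every $n\ge c_0s$, the exact abstraction has a path with parameter $n$ and at least $L$ steps.*

*Proof.* Choose $r$ with $r>2|c|+8$ for every offset $c$ in $\mathcal P$. Store a word in the array by writing each letter as a *block* of $r$ equal cells. For each context $\tau$, allocate two disjoint *zones* of type $\tau$, each holding a word of the derivation for $\tau$. Put at least $r$ zeros at both ends of the array. There are fewer than $4^b$ zones, so $c_0=(4^b+2)r$ leaves enough room.

Suppose $p$ is the last cell of a block $\tau_1^r$ that is followed by a block $\tau_2^r$, both in a zone $Z$. We claim that a jump in a zone $Z'\ne Z$ of type $\tau$ does not change the abstract state.

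The anchored reads follow $\tau$ both before and after the jump. The sliding reads of a predicate at a given position lie within $r$ consecutive cells. If one of them is outside $Z'$, then each of them is outside $Z'$ or in an end block of $Z'$, and none changes. If all lie in one block of $Z'$, the truth value is unchanged by flatness. Otherwise they lie in two adjacent blocks of $Z'$. The truth value is then a bit of the corresponding label, which the jump preserves. Predicates without sliding reads are unaffected. This proves the claim.

Discard the part of each derivation before its first swap. If $L$ is finite, also discard the part after its $L$-th swap. Let each zone follow its own copy of its derivation. We maintain the invariant that the next move of some zone $Z$ is a swap, and that $p$ is the last cell of the left one of the two blocks involved. This can be arranged in an initial state.

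Let $\tau$ be the pair of values to be swapped, and choose a zone $Z'\ne Z$ of type $\tau$. If $Z'$ has finished its derivation, stop. Otherwise perform the jumps that precede the next swap of $Z'$. By the claim, the abstract state stays the same. Then exchange the two blocks of $Z$ by $r^2$ program steps, the last of which places $p$ at the next swap of $Z'$. This restores the invariant.

The images of these program steps form a path in the exact abstraction. Either the construction never stops, or some zone has made $L$ swaps when it does. ∎

### 5.2 A Spurious Cycle

**Lemma 5.3.** *Suppose $\chi$ has at most $C\ge2$ labels, and let $X$ be a finite set with $|X|\ge C^{4C+4}$. Then some derivation over $X$ on words of length five has infinite cost.*

*Proof.* Put $X_0=X$ and $v_j=\min X_j$. Let $X_{j+1}$ be a largest subset of $X_j\setminus\{v_j\}$ on which both $\chi(v_j,\cdot)$ and $\chi(\cdot,v_j)$ are constant. If $|X_j|\ge C^{2t}$ with $t\ge1$, then $|X_{j+1}|\ge\lceil(C^{2t}-1)/C^2\rceil=C^{2t-2}$. We obtain values $v_0<\dots<v_{2C+2}$ and labels $f_j,g_j$ such that
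$$\chi(v_j,v_k)=f_j\quad\text{and}\quad\chi(v_k,v_j)=g_j\qquad\text{for all }j<k.$$

Among the indices $1,\dots,2C+1$, at most $C$ are the last with their value of $f$, and at most $C$ are the last with their value of $g$. So this range includes an index $j$ and indices $j',j''>j$ with $f_{j'}=f_j$ and $g_{j''}=g_j$. Put $o=v_0$, $x=v_j$, $u=v_{j'}$, $y=v_{j''}$ and $z=v_{2C+2}$. Then
$$o\,z\,x\,y\,o\ \to\ o\,x\,z\,y\,o\ \equiv\ o\,u\,z\,x\,o\ \to\ o\,u\,x\,z\,o\ \equiv\ o\,z\,x\,y\,o.\tag{2}$$
Both arrows are swaps. Both sides of the first jump have label word $f_0f_jg_jg_0$, and both sides of the second have label word $f_0g_jf_jg_0$. ∎

**Theorem 5.4.**

*(a) Let $b\ge2$. If $m$ binary predicates give an abstraction of $\mathrm{Sort}_b$ without infinite paths, then $m>\log b-\log\log b-3$.*

*(b) For every finite set of indexed predicates, of any arities, the exact abstraction of $\mathrm{Sort}_{\mathbb Z}$ has an infinite path.*

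*Proof.* Put $C=2^{(\kappa-1)m}$. By (1) and Lemmas 5.2 and 5.3, there is an infinite path whenever $2^{b-m}\ge C^{4C+4}$. Part (b) follows by restricting the values to $b$ bits for a large enough $b$.

For (a), take $\kappa=2$. The absence of infinite paths gives $b<m(2^{m+2}+5)\le m2^{m+3}$, so $m+\log m+3>\log b$. This yields the bound when $m\le\log b$, and otherwise the bound is immediate. ∎

## 6 Lower bounds for running time

In Sections 6.1–6.3, we fix a labelling $\chi$ with at most $C$ labels. All sets of values are finite and nonempty.

**Definition 6.1 (Class).** Values $x,x'\in X$ are *linked in $X$* if $UxV\equiv U'x'V'$ for some nonempty words $U,V,U',V'$ over $X$ with $|U|=|U'|$. The *classes of $X$* are the classes of the equivalence relation generated by links.

**Definition 6.2 (Degree).** Let $D_X(k)$ be the descending word with $k$ copies of each value in $X$. The set $X$ has *degree at least $j$* if there are finite derivations over $X$ from $D_X(k)$ of cost $\Omega(k^j)$ as $k\to\infty$.

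Every set with two or more values has degree at least 2, as sorting $D_X(k)$ shows. We prove that a flat set gains one degree over each of its classes, and then that some class is large.

### 6.1 Converting Long Runs

A jump that witnesses a link also changes the surrounding letters, and these may be larger or smaller than the linked values. We need to bring such letters in and clear them away using legal swaps only. Write $u\to^*v$ if swaps alone lead from $u$ to $v$.

**Lemma 6.3.**

*(a) Swaps lead from a descending word to each of its rearrangements, and from any word to its ascending rearrangement.*

*(b) If $u$ contains a descending word $D$, then $u\to^*WDW'$ for some words $W,W'$.*

*(c) If $u$ contains an ascending word $E$, then $WEW'\to^*u$ for some words $W,W'$.*

*Proof.* A reordering of the letter occurrences is achievable if every pair whose order must be reversed is initially non-increasing. Indeed, until the target order is reached, some adjacent pair remains to be reversed. Reversing it is a swap or leaves the word unchanged, and it affects the order of no other pair. This gives (a).

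For (b), mark an occurrence of $D$. For an unmarked occurrence $x$, let $h(x)$ be the nearest marked letter to its left, or $+\infty$ if there is none. Then $h$ is non-increasing from left to right. Put $x$ in $W$ if $x\le h(x)$ and in $W'$ otherwise, keeping the original order within each word. Three kinds of pairs are reversed:

- a marked $z$ before some $x$ in $W$, where $z\ge h(x)\ge x$;
- some $x$ in $W'$ before a marked $z$, where $x>h(x)\ge z$;
- some $x$ in $W'$ before some $x'$ in $W$, where $x>h(x)\ge h(x')\ge x'$.

All are non-increasing, which proves (b).

Finally, $u\to^*v$ holds if and only if swaps lead from the mirror image of $v$ to that of $u$. So (c) follows by applying (b) to the mirror image of $u$. ∎

A *converter from $x$ to $x'$* is a pair $(A,B)$ of words over $X$ such that, for every $k\ge0$, some derivation over $X$ leads from $Ax^kB$ to a word containing $(x')^k$. The words $A$ and $B$ must not depend on $k$.

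**Lemma 6.4.** *If $X$ is flat and $x,x'$ belong to the same class of $X$, then there is a converter from $x$ to $x'$.*

*Proof.* If $UxV\equiv U'x'V'$ witnesses a link, flatness gives $Ux^kV\equiv U'(x')^kV'$ for all $k\ge1$. The case $k=0$ is trivial, so $(U,V)$ is a converter. Links are reflexive and symmetric, so it remains to compose converters.

Let $(A_1,B_1)$ convert $x$ to $x'$, and let $(A_2,B_2)$ convert $x'$ to $x''$. Arrange the letters of $A_2B_2$ that are at least $x'$ into a descending word $H^+$, and the others into a descending word $H^-$. From $H^+A_1x^kB_1H^-$, the first converter derives a word containing the descending word $H^+(x')^kH^-$. By Lemma 6.3(b) we can make this a factor, and by Lemma 6.3(a) we can rearrange the factor into $A_2(x')^kB_2$. The second converter now applies. Hence $(H^+A_1,\,B_1H^-)$ converts $x$ to $x''$. ∎

### 6.2 Restarting a Derivation

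**Lemma 6.5 (Amplification).** *Let $X$ be flat and let $Y$ be a class of $X$. If $Y$ has degree at least $j$, then $X$ has degree at least $j+1$.*

*Proof.* Fix $o\in Y$. For each $y\in Y$, choose a converter $(A_y,B_y)$ from $o$ to $y$ and a converter $(A'_y,B'_y)$ from $y$ to $o$. Let $G$ be the multiset of all letters of the former converters, and $G'$ that of the latter. Put $c=|G|+|G'|$.

Given $k$, take a derivation $\Delta$ over $Y$ from $D_Y(k)$ of cost $\Omega(k^j)$. Its words have length $N=k|Y|$. By Lemma 6.3(a), we may assume that it ends in an ascending word $E$. Let $k_y\ge0$ be the number of copies of $y$ in $E$, and let $u$ be the concatenation of the words $A'_y\,y^{k_y}B'_y$ in increasing order of $y\in Y$. By Lemma 6.3(c), $WEW'\to^*u$ for some words $W,W'$. Their letters together form $G'$.

For a multiset $M$ over $X$, let $[M]$ be the descending word made of $M$ and $N$ further copies of $o$. We claim that some derivation over $X$, costing at least as much as $\Delta$, leads from $[M+G+G']$ to a word containing $[M]$.

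*Step 1.* Let $D$ be the descending word made of $M$, $G'$ and the letters of $D_Y(k)$. For each $y\in Y$, choose a factor $y^k$ of $D$ and replace it by $A_yo^kB_y$. The resulting word is a rearrangement of $[M+G+G']$, so we can reach it by Lemma 6.3(a). Applying the converters gives a word containing $D$. By Lemma 6.3(b), we can make $D$ a factor.

*Step 2.* Split $M$ into descending words $H^+$ and $H^-$, consisting of the letters that are at least $o$ and less than $o$, respectively. Rearrange the factor $D$ into $H^+W\,D_Y(k)\,W'H^-$. Run $\Delta$ to obtain $H^+WEW'H^-$, and then use swaps to obtain $H^+uH^-$.

*Step 3.* Apply the converters in $u$. Since $\sum_y k_y=N$, the result contains $H^+o^NH^-=[M]$. This proves the claim.

For $k'\ge(|Y|+c)k$, the word $D_X(k')$ contains $[k(G+G')]$. We can therefore apply the claim $k$ times, using Lemma 6.3(b) before each application. The total cost is $\Omega(k^{j+1})$. Since $c$ does not depend on $k$, taking $k=\lfloor k'/(|Y|+c)\rfloor$ completes the proof. ∎

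### 6.3 Finding a Large Class

Let $N_X(k)$ be the number of label words $\chi(u)$ with $u\in X^{k+1}$. We have $N_X(k+l)\le N_X(k)N_X(l)$. By Fekete's lemma, the *growth rate*
$$\mu(X)=\lim_{k\to\infty}N_X(k)^{1/k}$$
exists and satisfies $N_X(k)\ge\mu(X)^k$ for all $k\ge0$. Also, $1\le\mu(Y)\le\mu(X)\le C$ whenever $Y\subseteq X$.

The next lemma says that separating values into classes uses up growth rate additively. It is the source of the term $\log d$ in our lower bound.

**Lemma 6.6.** *Every set $X$ has a class $Y$ with $|X|\le|Y|\,\bigl(1+\mu(X)-\mu(Y)\bigr)$.*

*Proof.* Let $Y_1,\dots,Y_t$ be the classes of $X$, and put $\mu=\mu(X)$ and $\mu_i=\mu(Y_i)$. Let $Q$ be the symmetric $t\times t$ matrix with diagonal entries $\mu_i$ and all other entries 1.

The *itinerary* of $x_0\cdots x_k$ is the sequence $(i_0,\dots,i_k)$ with $x_h\in Y_{i_h}$. The words with a given itinerary produce at least $\prod_{h=1}^kQ_{i_{h-1}i_h}$ label words. Indeed, a maximal stretch of $s+1$ positions in $Y_i$ can be given any of $N_{Y_i}(s)\ge\mu_i^s$ internal label words, independently of the other stretches.

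If $u\equiv v$, then their end letters are equal and their corresponding interior letters are linked, so they have the same itinerary. A label word therefore arises from at most $|X|^2$ itineraries, one for each choice of end letters. Summing over itineraries gives
$$\mathbf 1^{\mathsf T}Q^k\mathbf 1\le|X|^2N_X(k).$$
Let $\rho$ be the largest eigenvalue of $Q$, with unit eigenvector $z$. The entries of $Q^k$ are positive, so $\rho^k=z^{\mathsf T}Q^kz\le\mathbf 1^{\mathsf T}Q^k\mathbf 1$. Taking $k$-th roots and letting $k\to\infty$ gives $\rho\le\mu$.

Now put $v_i=1/(1+\mu-\mu_i)>0$. Then
$$\Bigl(\sum_iv_i\Bigr)^2+\sum_i(\mu_i-1)v_i^2=v^{\mathsf T}Qv\le\mu\sum_iv_i^2 .$$
Rearranging gives $(\sum_iv_i)^2\le\sum_i(1+\mu-\mu_i)v_i^2=\sum_iv_i$. Hence $\sum_iv_i\le1=\sum_i|Y_i|/|X|$, and some $i$ satisfies $v_i\le|Y_i|/|X|$. ∎

**Proposition 6.7.** *Let $d\ge1$ be an integer. A flat set $X$ with $|X|>(1+(C-1)/d)^d$ has degree at least $d+2$.*

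*Proof.* Put $X_0=X$. For $j=1,\dots,d$, let $X_j$ be the class of $X_{j-1}$ given by Lemma 6.6. All these sets are flat. The differences $\mu(X_{j-1})-\mu(X_j)$ are nonnegative and sum to at most $C-1$. By the inequality of arithmetic and geometric means,
$$|X|\le|X_d|\prod_{j=1}^d\bigl(1+\mu(X_{j-1})-\mu(X_j)\bigr)\le|X_d|\Bigl(1+\frac{C-1}{d}\Bigr)^d.$$
Thus $|X_d|\ge2$, so $X_d$ has degree at least 2. Now apply Lemma 6.5 $d$ times. ∎

### 6.4 The Trade-Off

**Theorem 6.8.** *Let $\mathcal P$ consist of $m$ binary predicates for $\mathrm{Sort}_b$, and let $d\ge1$ be an integer. If*
$$2^{b-m}>\Bigl(1+\frac{2^m-1}{d}\Bigr)^d,\tag{3}$$
*then $T_{\mathcal P}(n)=\Omega(n^{d+2})$, with a constant depending on $b$, $d$ and $\mathcal P$. Consequently:*

*(a) If $T_{\mathcal P}$ is bounded by a polynomial, then $m>\log b-1$.*

*(b) If $T_{\mathcal P}(n)=O(n^{d+1})$ and $d\le b$, then $m\ge b/(d+1)+\log d-3$.*

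*Proof.* Assume (3). By (1) and Proposition 6.7, each of the finitely many labellings $\chi_\tau$ has derivations over a flat set of cost $\Omega(k^{d+2})$, on words of length at most $2^bk$. Apply Lemma 5.2 with $k=\lfloor n/(c_02^b)\rfloor$.

In (a), inequality (3) fails for some $d$, so $2^{b-m}\le e^{2^m}$. Since $m\le2^{m-1}$ and $\log e<3/2$, this gives $b<2^{m+1}$.

In (b), inequality (3) fails for the given $d$. If $2^m\ge d$, then $b-m\le d(m+1-\log d)$, and so
$$m\ge\frac b{d+1}+\log d-\frac{d+\log d}{d+1}\ge\frac b{d+1}+\log d-2.$$
If $2^m<d$, then $b\le m+d<2d$. Part (a) now gives $m>\log d-1>b/(d+1)+\log d-3$. ∎

Theorems 4.1, 5.4 and 6.8 establish Table 1. For $d=1$, the failure of (3) says that a quadratic bound needs $m\ge b/2$.

To obtain the exponent stated in the introduction, put $s=m-\log b$ and suppose $s\to\infty$ and $m=o(b)$. Fix $0<\varepsilon<1$. For large $b$, the choice $d=\lceil(1+\varepsilon)b/s\rceil$ satisfies $b/d+\log d+3\le m$. The choice $d=\lfloor(1-\varepsilon)b/s\rfloor$ satisfies $b/(d+1)+\log d-3>m$, because $\log d=\log b-o(s)$. The best exponent is therefore $(1+o(1))\,b/s$.

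## 7 Case studies

### 7.1 Difference Arithmetic

The data atoms used in [10] compare two terms over the integers. Each term is a constant, or an array element plus a constant. Such atoms fall far short of Theorem 4.1.

**Proposition 7.1.** *If $m$ Difference Arithmetic predicates give an abstraction of $\mathrm{Sort}_b$ without infinite paths, then $m\ge(b-1)/3$.*

*Proof.* Suppose $b\ge3m+2$, and fix a context $\tau$. A predicate of arity one is then constant or compares its sliding read with a constant. Delete these at most $m$ constants from the value range. Since $(m+1)(3\cdot4^m+2)\le2^{3m+2}$, some interval $I$ of $3\cdot4^m+1$ consecutive values survives.

A predicate of arity two compares the difference of its reads with a constant $c$. The $m+1$ intervals $[4^j,3\cdot4^j]$ for $0\le j\le m$ are disjoint, so one of them includes none of the numbers $|c|$. For this $j$, take an arithmetic progression $o<x<y<z$ in $I$ with difference $4^j$. On these four values, $\chi_\tau$ depends only on the order of its arguments. They thus form a flat set, and (2) holds with $u=y$. Lemma 5.2 gives an infinite path. ∎

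### 7.2 Merge Sort

Consider the following program over $\mathbb Z$. Here `sorted(l,h)` says that $a[l],\dots,a[h-1]$ is ascending, and $a[n]$ is a scratch cell. Initially $pc=0$ and $high_1=1$.

```
pc=0 ∧ sorted(low,mid) ∧ sorted(mid,high) ∧ ¬sorted(low,high)
                                      ▷ low1:=low, pc:=1
pc=1 ∧ low1<mid<high ∧ a[low1]≤a[mid] ▷ low1:=low1+1
pc=1 ∧ low1<mid<high ∧ a[low1]>a[mid] ▷ a[n]:=a[low1], ptr:=low1, pc:=2
pc=1 ∧ ¬(low1<mid<high)  ▷ high1:=high, low:=*, mid:=*, high:=*, pc:=0
pc=2 ∧ ptr<mid           ▷ a[ptr+1]:=a[n], a[n]:=a[ptr+1], ptr:=ptr+1
pc=2 ∧ ptr≥mid           ▷ a[low1]:=a[n], mid:=mid+1, low1:=low1+1, pc:=1
```

With the extra conjunct $high\ge high_1$ in the first guard, this is the merge sort of [10, §7.1], for which Hong and Lin report a termination proof with three predicates. The program also terminates as written, because each merge reduces the number of inversions in $a[1],\dots,a[n-1]$.

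**Theorem 7.2.** *For every finite set of indexed predicates, of any arities and with reads anchored at any of the index variables, the exact abstraction of this program has an infinite path from an initial state.*

*Proof.* Suppose $a[q]>a[q+1]$ and $(low,mid,high)=(q,q+1,q+2)$. Commands 1, 3, 5, 6 and 4 exchange the two cells. They return to $pc=0$ with $low_1=ptr=q+1$, $high_1=q+2$, the smaller value in $a[n]$, and a fresh guess. The program can therefore perform every swap in the proof of Lemma 5.2.

We change one thing in that proof. When two blocks $\tau_1^r\tau_2^r$ that meet at cells $q,q+1$ are exchanged, we postpone the jumps in $Z'$. We make them once the first pair of cells has been swapped and $(q+1,q+2,q+3)$ has been guessed. At that moment $pc=0$, $a[n]=\tau_2$, and every other index variable is at a fixed distance of at most 3 from $q$. Each anchored read thus lies outside $Z'$ and returns a value determined by $\tau$.

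Define $\chi_\tau$ using these values. Then (1) and the rest of the proof of Lemma 5.2 are unchanged. Restricting the values to $b$ bits for large $b$ and applying Lemma 5.3 gives the infinite path. ∎

## 8 Related work

Indexed predicates are due to Flanagan and Qadeer [7] and were developed by Lahiri and Bryant [12]. Their use for abstraction into string rewriting systems is due to Hong and Lin [10], who give no bounds on the number of predicates. The closest lower bound we know is that of Czerner et al. [5], who prove that abstract safety in regular abstraction frameworks is EXPSPACE-complete. That result measures the cost of analysing a given abstraction, whereas ours quantify over all choices of predicates for one program.

Chaki et al. [2] minimize predicate sets during abstraction refinement. Delimpaltadakis and Gleizer [6] use rate-distortion theory to relate the size and accuracy of finite abstractions of dynamical systems. Kesten and Pnueli [11] show that finitary abstraction becomes complete for temporal properties once the program is augmented with suitable progress monitors. Such augmentation lies outside our model.

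Several of our tools are borrowed. Labelling two neighbours by the place where they first differ underlies deterministic coin tossing [3] and offset-value coding in sorting [4, 9]. Section 4 adds that such labels support a polynomially bounded ranking function after the values themselves have been discarded. Lemma 5.3 starts with the standard greedy step from the proof of Ramsey's theorem, and Ramsey arguments of this kind are familiar from distributed lower bounds [8, 15]. Distinct words $u\equiv v$ correspond to the *diamonds* of symbolic dynamics, and the count in Lemma 6.6 adapts the proof that a code without diamonds preserves entropy [14, §8.1].

## 9 Concluding remarks

For sorting by adjacent swaps, about $\log b$ binary predicates are needed for any bound on abstract paths, and $\Theta(b)$ are needed for the quadratic one. The constants in our lower bounds depend on $b$ and on the predicates, and the witnessing arrays can be very long. The results therefore concern verification for all array lengths.

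Three questions remain open. The first is the gap between $b/(d+1)$ and $b/d$, which amounts to one unit in the exponent and comes from passing to a flat set. The second is whether termination alone can be proved with $\log b-\omega(1)$ binary predicates. By Theorem 6.8, any such abstraction would have finite paths of superpolynomial length. The third is how far the bounds drop if one adds auxiliary variables, or allows relations that mix data values with index values.
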